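# The Unavoidable Stiffness of Neural Differential Equations with Polynomial Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

PolyODE stores the history of a time series in the coefficients of a polynomial, which evolve by a linear differential equation. Explicit solvers handle this equation poorly, a difficulty its authors attribute to the stiffness ratio of the Legendre state matrix. We ask whether a better matrix would remove the problem. We consider all stable linear memories with $N$ states that reconstruct polynomials of degree less than $N$ exactly. For every $K$ above an absolute constant, the best mean square reconstruction error on a unit jump, subject to a stiffness ratio of at most $K$, is
$$\Theta\Big(\frac1N\Big(1+\frac{\log\log N}{K}\Big)\Big).$$
Optimal accuracy therefore forces an unbounded ratio, but only of order $\log\log N$, against $N^{2/3}$ for the Legendre matrix. This improvement does not rescue explicit solvers. At optimal accuracy, every fixed-step explicit Runge–Kutta method needs on the order of $N^2/\log N$ steps per memory window, whatever the matrix. This order is also attained.

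## 1 Introduction

Neural ordinary differential equations process irregularly sampled time series by integrating a hidden state between observations. To keep this state from forgetting the past, De Brouwer and Krishnan (2023) proposed PolyODE. It integrates a linear memory alongside the learned dynamics, and the state of that memory describes the recent trajectory as a polynomial.

The memory has a numerical cost. In their experiments, Euler's method fails, and an adaptive explicit method is about twelve times slower than an implicit one. They explain this by the *stiffness ratio* of the state matrix: the largest absolute real part of an eigenvalue divided by the smallest. They observe that it grows with the number of coefficients.

The question we address is whether this stiffness belongs to the Legendre matrix or to polynomial memory itself. There is much room for redesign, since every stable spectrum is realized by some polynomial memory. In particular, a ratio of one is available. What is not known is which spectra are compatible with accurate reconstruction.

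**Contributions.**

(1) We show that a polynomial memory with small reconstruction error $\mathcal E$ has a trace of magnitude at least $c\,\mathcal E^{-2}$.

(2) We determine the trade-off between accuracy and stiffness ratio, up to constant factors. The least ratio compatible with the optimal error $O(1/N)$ is $\Theta(\log\log N)$.

(3) We show that the largest usable explicit step at that accuracy is $\Theta(\log N/N^2)$. For larger steps, the computed response to a single jump becomes exponentially large, even in exact arithmetic.

## 2 Related work

*Polynomial memories:* The memory in PolyODE is the Legendre Memory Unit (Voelker et al., 2019), also called HiPPO-LegT (Gu et al., 2020). Park et al. (2024) analyze discretizations of the time-varying LegS variant. Limits of linear recurrences are known for recalling a delayed input (François et al., 2025) and for forecasting with long memory (Song, 2026). These works do not address the stiffness forced by polynomial reconstruction.

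*Spectral methods:* A polynomial memory is a spectral discretization of the advection equation, and the closest results come from that literature. For Legendre methods, Dubiner (1987), Trefethen and Trummer (1987) and Reddy and Trefethen (1990) found that eigenvalues of size $O(N)$ coexist with step restrictions of order $N^{-2}$. Gottlieb and Tadmor (1991) proved stability of Jacobi methods under such a restriction. The principle that resolvents, rather than eigenvalues, govern stiffness is developed by Reddy and Trefethen (1992) and Higham and Trefethen (1993), and our solver lower bound follows it.

The freedom we optimize over resembles the choice of correction function in flux reconstruction (Huynh, 2007). Kosloff and Tal-Ezer (1993) relax the step restriction by leaving the space of polynomials. To our knowledge, matching bounds over all polynomial memories are new, both for the ratio and for the step size.

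*Potential theory:* Our construction starts from the pole pattern of Butterworth (1930). It uses balayage and the classical fact that an analytic function can decay doubly exponentially along a strip. Narrow channels produce a similar double logarithm in the work of Nazarov, Polterovich and Sodin (2005) on positivity sets of harmonic functions.

## 3 Background

We scale the memory window to length one and take $N\ge16$. Let $\mathcal P$ be the polynomials of degree less than $N$, with the norm $\|\cdot\|$ of $L^2[0,1]$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

**Polynomial memories:** Consider a real system $\dot{\mathbf c}=A\mathbf c+Bf$ with $N$ states, whose eigenvalues $\lambda_1,\dots,\lambda_N$ have negative real parts. A fixed linear readout turns $\mathbf c(t)$ into a function $u(t,s)$ of the lag $s\in[0,1]$. This is the reverse reconstruction of $f(t-s)$.

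We call the system a *polynomial memory* if its steady-state response to every $f\in\mathcal P$ is exactly $u(t,s)=f(t-s)$. Any projection of the history onto $\mathcal P$ is exact in this sense, whatever its weight function.

**Normal form:** Taking $u(t,\cdot)$ as the state, every polynomial memory has the form
$$\partial_tu=-\partial_su+q(s)\,\big(f(t)-u(t,0)\big),\qquad\text{that is,}\qquad Ap=-p'-p(0)\,q, \tag{1}$$
for some $q\in\mathcal P$. Each conjugation-invariant list of $N$ points in the open left half-plane is the spectrum for exactly one $q$ (Appendix A). The memory in PolyODE has $q(s)=\sum_{n<N}(2n+1)P_n(1-2s)$, where $P_n$ are the Legendre polynomials.

**Spectral quantities:** We write
$$\sigma=\min_j|\operatorname{Re}\lambda_j|,\qquad \kappa=\frac{\max_j|\operatorname{Re}\lambda_j|}{\sigma},\qquad T=-\operatorname{tr}A=\sum_j|\operatorname{Re}\lambda_j| .$$
The stiffness ratio is $\kappa$.

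## 4 Methodology

**Problem setup.** The signal that PolyODE writes into memory jumps at each observation. We therefore measure accuracy on jumps.

**Definition (Jump error).** Let $u$ be the response, from rest, to the input $\mathbb 1[t\ge0]$. The jump error is
$$\mathcal E=\sup_{t\ge0}\int_0^1\big|u(t,s)-\mathbb 1[s\le t]\big|^2\,ds .$$

By superposition and Minkowski's inequality, $\mathcal E$ is the best constant in
$$\|u(t,\cdot)-f(t-\cdot)\|^2\le\mathcal E\cdot\mathrm{TV}(f)^2$$
for inputs of bounded variation that vanish at negative times. Since $u(t,\cdot)\in\mathcal P$, we always have $\mathcal E\ge c/N$.

**Objective 1 (Small stiffness ratio).** Determine the infimum $\mathcal E^*(N,K)$ of $\mathcal E$ over polynomial memories with $N$ states and $\kappa\le K$.

**Objective 2 (Large explicit steps).** Determine the largest step with which an explicit Runge–Kutta method can integrate a polynomial memory with $\mathcal E=O(1/N)$ and retain that accuracy.

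### 4.1 Accuracy and the spectrum

Both objectives are governed by the trace.

**Result 4.1.** *Every polynomial memory satisfies*
$$\mathcal E\ge\frac{c}{\sqrt T+\log N}.$$

However many coefficients are stored, a bounded reconstruction is close to a polynomial of degree $O(\sqrt T+\log N)$. Optimal accuracy thus needs $T\ge cN^2$, so the average eigenvalue decays at rate at least $cN$. The proof is in Appendix B.

**Result 4.2.** *There is an absolute constant $K_0$ such that, for all $K\ge K_0$,*
$$\frac cN\Big(1+\frac{\log\log N}K\Big)\le\mathcal E^*(N,K)\le\frac CN\Big(1+\frac{\log\log N}K\Big).$$
*The lower bound holds for all $K\ge1$. The upper bound is achieved with spectral radius $O(N)$.*

The double logarithm has a geometric origin. A bounded response makes the logarithmic potential of the eigenvalues, at high frequencies, almost equal to that of $N$ charges at the origin. If a wide strip around the imaginary axis were free of eigenvalues, this near-equality would propagate to the origin, where it is false. The strip can have width $N/\log\log N$, but no more. The two bounds are proved in Appendices C and D.

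### 4.2 Numerical integration

For a unit jump, (1) becomes $\dot u=A(u-1)$ with $u(0)=0$. A consistent explicit Runge–Kutta method with stability polynomial $R$ and step $h$ computes
$$u_m=1-R(hA)^m1 .$$
These reconstructions do not depend on the basis used for the state.

**Result 4.3.**

*(i) For each such method there are constants $c,C$ with the following property. For every polynomial memory with $\mathcal E\le c/\log N$, and every step $h\ge C\mathcal E^2\log N$,*
$$\sup_m\|u_m\|\ge\exp\big(c\min\{h/\mathcal E^2,\ 1/\mathcal E\}\big).$$

*(ii) For all large $N$ there is a polynomial memory with $\kappa\le\log\log N$ and $\mathcal E\le C/N$ for which the classical fourth-order method satisfies*
$$\sup_m\big\|u_m-\mathbb 1[\,\cdot\le mh]\big\|^2\le C/N\qquad\text{whenever } h\le c\log N/N^2 .$$

A single memory is thus optimal in order for both objectives. Its eigenvalues suggest that steps of order $1/N$ are safe. By (i), such steps amplify a unit jump by at least $e^{cN}$. The proof is in Appendix E.

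## 5 Comparison with baselines

The comparisons here are analytical. We report no numerical experiments.

**The Legendre memory.** Its eigenvalues are poles of a Padé approximant of $e^{-z}$ (Voelker et al., 2019), hence zeros of a reverse generalized Bessel polynomial. The known expansions of these zeros (Dunster et al., 2025) give absolute real parts ranging from order $N^{1/3}$ to order $N$. So $\kappa$ has order $N^{2/3}$, far above what is necessary. Our proofs do not use this fact.

This memory has $T=N^2$ and $\langle Ap,p\rangle=-\frac12(p(0)^2+p(1)^2)$, so its jump response has norm at most $2$. Lemma E.1 then gives amplification $\exp(c\min\{N^2h,N\})$ for $h\ge C\log N/N^2$.

**Dropping polynomial exactness.** Without exactness, the ratio can be one at error $O(1/N)$. Let $n=\lfloor(N-1)/2\rfloor$ and $\sigma=\log n$, and take
$$\dot c_k=(-\sigma+i\pi k)c_k+f,\qquad |k|\le n.$$
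The matrix is diagonal with $\kappa=1$, and the fourth-order method is contractive for $h\le c/N$.

Let $\mathcal J\ge0$ be a Jackson kernel of period $2$, degree at most $n$ and unit mass, with $\mathcal J(x)\le Cn(1+n|x|)^{-4}$ on $[-1,1]$. Then
$$u(t,s)=\int_{-s}^\infty \mathcal J(x)e^{-\sigma x}f(t-s-x)\,dx$$
is a linear readout of the $c_k$. On $[-1,1]$ we have $e^{\sigma|x|}\le1+n|x|$. So the kernel has mass $1+O(\sigma/n)$ there, and mass $O(1/n)$ on $[1,\infty)$. The pointwise error on a jump is therefore at most
$$C\big(\sigma/n+(1+ns)^{-2}+(1+n|t-s|)^{-2}\big),$$
which gives $\mathcal E=O(1/N)$.

## 6 Conclusion

The difficulty reported for PolyODE is inherent in accurate time-invariant polynomial memory, but the stiffness ratio does not measure it. The ratio can be lowered to order $\log\log N$, and no further. Explicit integration still needs order $N^2/\log N$ steps per window, because accuracy forces a large trace.

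The results concern the linear memory with a prescribed input, and fixed-step Runge–Kutta methods. The construction is asymptotic, with constants too large to recommend it at practical sizes. For $1\le K<K_0$ we prove only the lower bound of Result 4.2.

# Appendix

We assume throughout that $N$ is large. For bounded $N$, the lower bounds of Results 4.1 and 4.2 follow from $\mathcal E\ge c/N$, and the upper bound from any memory with $\kappa=1$. The hypothesis of Result 4.3(i) forces $N$ to be large.

## A Normal form and basic identities

Exactness puts $\mathcal P$ in the range of the readout. By dimension, the readout is then an isomorphism onto $\mathcal P$, and we can write $\dot u=Au+qf$ on $\mathcal P$. Substituting the solutions $u=f(t-\cdot)$ with $f\in\mathcal P$ gives (1). Conversely, these functions solve (1), so they are its steady states when $A$ is stable.

Let $D$ be differentiation on $\mathcal P$, which is nilpotent. Define
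$$F(z)=\frac{\det(z-A)}{z^N}=\prod_j\Big(1-\frac{\lambda_j}z\Big)=\sum_{k=0}^Na_kz^{-k}.$$
Stability gives $a_k\ge0$. Also $a_1=T$ and $a_N=\prod_j|\lambda_j|$.

The rank-one determinant formula gives $F(z)=1+[(z+D)^{-1}q](0)$. Expanding in $1/z$,
$$q(s)=\sum_{k=1}^N a_k\frac{(-s)^{k-1}}{(k-1)!}=\frac1{2\pi i}\oint F(w)e^{-ws}\,dw, \tag{2}$$
where the contour encloses $0$. This is the correspondence between $q$ and the spectrum.

From now on, $u=1-e^{tA}1$ is the jump response and $v(t)=1-u(t,0)$. We extend both by zero to $t<0$. Their Laplace transforms satisfy
$$\hat v(z)=[(z-A)^{-1}1](0)=\frac1{zF(z)},\qquad z\hat u(z)=(z-A)^{-1}q=\frac{(z+D)^{-1}q}{F(z)}. \tag{3}$$

Suppose all $|\lambda_j|\le\rho$. For $|z|>\rho$, split $\log F=\Lambda_o+\Lambda_e$ into odd and even parts. For odd $k$ we have $|\cos k\theta|\le k|\cos\theta|$, so
$$\Lambda_o(z)=\sum_{k\text{ odd}}\beta_kz^{-k},\qquad \beta_k=-\frac1k\sum_j\lambda_j^k,\qquad\beta_1=T,\qquad|\beta_k|\le T\rho^{k-1}. \tag{4}$$

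We use three standard consequences of the Legendre expansion. For $p\in\mathcal P$,
$$\max_{[0,1]}|p|\le N\|p\|,\qquad\|p'\|\le CN^2\|p\|,\qquad|p^{(N-1)}(0)|\le(2N)^N\|p\|. \tag{5}$$

Finally, for odd $j$, the $j$-th orthonormal Legendre coefficient of $\mathbb 1_{[0,1/2]}$ has magnitude
$$\frac{|P_{j-1}(0)|+|P_{j+1}(0)|}{2\sqrt{2j+1}}\ge \frac cj.$$
So the squared distance from this step to the polynomials of degree less than $n$ is at least $c/n$. Taking $t=1/2$ gives $\mathcal E\ge c/N$.

## B Proof of Result 4.1

**Lemma B.1.** *If $\sup_t\|u\|\le2$, then $|v|\le1+2N$ and $\|q\|\le C(N^3+T)$.*

*Proof.* The first claim follows from (5). Let $d=CN^2\ge\|D\|$ and $x=16Nd$. Since $\|x\hat u(x)\|\le2$, (3) gives $\|q\|\le4xF(x)$. By (2) and (5), $a_k\le Nd^{k-1}\|q\|$. Hence
$$\|q\|\le4x\Big(1+\frac Tx+\frac{2Nd\|q\|}{x^2}\Big)=4x+4T+\frac{\|q\|}2.\qquad\square$$

**Lemma B.2.** *Suppose $\sup_t\|u\|\le2$ and $T\le N^3$. Put $W=C_1(\sqrt T+\log N)$, with $C_1$ a large absolute constant. Then $\mathcal E\ge c/W$, and*
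$$|F(z)|\le N^C\qquad\text{for }\operatorname{Re}z\le0,\ |z|\ge W. \tag{6}$$

*Proof.* On the positive axis, $F$ decreases from $\infty$ to $1$. Define $\Omega>0$ by $\log F(\Omega)=\Omega$, and let $n=\lceil10\Omega+10\log N\rceil$. We prove both claims with $4n$ in place of $W$, and then show that $4n\le W$.

*Effective degree.* Since the coefficients are nonnegative, $a_k\le e^\Omega\Omega^k$. Let $p$ consist of the terms $k\le n$ in (2). For $|s|\le1$,
$$|q(s)-p(s)|\le\Omega e^\Omega\sum_{j\ge n}\frac{\Omega^j}{j!}\le2\Omega e^\Omega\Big(\frac{e\Omega}n\Big)^n\le2^{-n}.$$
Duhamel's formula for $\dot u=-Du+qv$ gives
$$u(\tfrac12,s)=\int_0^{1/2}q(s-a)\,v(\tfrac12-a)\,da.$$
So $u(\frac12,\cdot)$ is within $(1+2N)2^{-n}\le N^{-1}2^{-n/2}$ of a polynomial of degree less than $n$. It follows that $\mathcal E\ge c/n$.

*Bound in the left half-plane.* By Lemma B.1 and (5), $M=\max_{[0,1]}|p|\le CN^4$. Bernstein's growth inequality gives, for complex $w$,
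$$|p(\tfrac12+w)|\le M\big(2|w|+\sqrt{1+4|w|^2}\big)^n\le Me^{2n|w|}.$$
Let $\operatorname{Re}z\le0$ and $|z|\ge4n$. Integration by parts gives
$$\sum_{k=1}^na_kz^{-k}=-\int p(s)e^{zs}\,ds,$$
where the path runs from $0$ to $\frac12$ and then to infinity in the direction $-\bar z/|z|$. The integral has magnitude at most $M(\frac12+\frac1{|z|-2n})\le M$. The terms $k>n$ of $F$ contribute at most $e^\Omega\sum_{k>n}40^{-k}\le1$. Thus $|F(z)|\le CN^4$.

*Comparison with the trace.* It remains to show $\Omega\le C(\sqrt T+\log N)$. We may assume $\Omega\ge\log N$, so that $10\Omega\le n\le21\Omega$. Put $d_j=|\operatorname{Re}\lambda_j|$. For $x\in[4n,8n]$, concavity of $\log(1+\cdot)$ gives
$$\log F(x)=\frac12\sum_j\log\Big(1+\frac{2d_j}x+\frac{|\lambda_j|^2}{x^2}\Big)\ge\frac{\Omega^2}{x^2}\log F(\Omega)\ge c\Omega .$$
Combining this with the bound on $F(-x)$,
$$c\Omega-C\log N\le\log\Big|\frac{F(x)}{F(-x)}\Big|=\sum_j\log\Big|\frac{x-\lambda_j}{x+\lambda_j}\Big|\le\sum_j\log\frac{x+d_j}{|x-d_j|}.$$
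The mean of the $j$-th term over $[4n,8n]$ is at most $Cd_j/n$. For $d_j\le2n$ this holds pointwise, and for $d_j>2n$ the mean is bounded by a constant. Hence $c\Omega-C\log N\le CT/\Omega$, as required. $\square$

Result 4.1 is immediate if $\mathcal E\ge1$, and it follows from $\mathcal E\ge c/N$ if $T>N^3$. In the remaining case, Lemma B.2 applies. $\square$

## C The lower bound in Result 4.2

**Lemma C.1.** *Under the hypotheses of Lemma B.2, $\sigma\le CW/\log\log N$.*

*Proof.* Put $\delta=\min\{\sigma/W,\frac12\}$. Since $N$ is large, it suffices to show $\delta\le C/\log\log N$. We may assume $\delta\ge1/\log\log N$.

*Flatness.* Let $y\in[W,2W]$ and $z=\sigma/N+iy$. Comparing the factors of $F$ gives $|F(z)|\le(1+1/N)^N|F(iy)|$. Lemma B.1 gives $|\hat v(z)|\le(1+2N)/\operatorname{Re}z$. By (3),
$$|F(iy)|^{-1}\le e(1+2N)(1+Ny/\sigma)\le N^C.$$
Together with (6), this shows that $\ell(\omega)=\frac2N\log|F(iW\omega)|$ satisfies $|\ell|\le C\log N/N$ on $[1,2]$.

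Consider the rational function
$$g(\omega)=\frac1N\sum_j\frac{\lambda_j^2}{\lambda_j^2+W^2\omega^2}=1-\frac1N\sum_j\frac{\omega^2}{(\omega-i\lambda_j/W)(\omega+i\lambda_j/W)} .$$
It has $g(0)=1$, and $g=-\frac\omega2\ell'$ on $[1,2]$. On the rectangle $|\operatorname{Re}\omega|\le3$, $|\operatorname{Im}\omega|\le\delta/2$, it is bounded by $M=1+40/\delta^2$.

Cauchy's estimate gives $|\ell''|\le C\delta^{-3}$ on $[1,2]$. Comparing $\ell'$ with a difference quotient of step $N^{-1/2}$, we obtain
$$|g|\le CN^{-1/2}(\log N+\delta^{-3})\le N^{-1/3}\quad\text{on }[1,2].$$

*Propagation.* The two-constants theorem in a slit disc provides an absolute $\theta\in(0,1)$ with the following property. If $|g|\le M$ on the disc $|\omega-x|\le\delta/2$, and $|g|\le M\varepsilon$ on $[x,x+\delta/4]$ with $\varepsilon\le1$, then $|g|\le M\varepsilon^\theta$ on $[x-\delta/4,x]$.

Apply this $m=\lceil4/\delta\rceil$ times, starting at $x=1$. We get $1=g(0)\le MN^{-\theta^m/3}$. Therefore $\log N\le3\theta^{-m}\log M\le e^{C/\delta}$. $\square$

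Since $\mathcal E\ge c/N$, the lower bound reduces to
$$\kappa N\mathcal E\ge c\log\log N. \tag{7}$$
This is clear if $\mathcal E\ge N^{-1/2}$, so assume the contrary. Then $\sup_t\|u\|\le2$.

If $T>N^3$, then (2), (5) and Lemma B.1 give
$$\sigma^{N-1}T/N\le a_N\le C(2N)^NT.$$
So $\sigma\le CN$ and $\kappa\ge T/(N\sigma)\ge cN$, which implies (7).

If $T\le N^3$, then $W\ge c/\mathcal E\ge c\sqrt N$, and hence $T\ge cW^2$. Lemma C.1 gives
$$\kappa\ge\frac T{N\sigma}\ge\frac{cW\log\log N}N\ge\frac{c\log\log N}{N\mathcal E}.\qquad\square$$

## D The upper bound in Result 4.2

We first give conditions on the spectrum that ensure accuracy. We then construct a measure with the corresponding properties and replace it by $N$ points.

### D.1 A sufficient condition

Consider the following conditions, for numbers $\rho>0$ and $G\ge1$:
$$|\lambda_j|\le\rho,\qquad|F(z)F(-z)|\le G^2\ \ (|z|\ge\rho),\qquad|F(i\omega)|\ge G^{-1}\max\{1,\rho/|\omega|\}\ \ (\omega\in\mathbb R\setminus\{0\}). \tag{8}$$
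They are preserved when $\rho$ and the spectrum are multiplied by the same positive number.

**Lemma D.1.** *If (8) holds and $T=800\rho^2$, then $\mathcal E\le CG^4/\rho$.*

*Proof. Contours.* For $w=re^{i\theta}$ with $r\ge10\rho$, (4) gives
$$\operatorname{Re}\big(\Lambda_o(w)-sw\big)=r\cos\theta\,\big(\tau(r,\theta)-s\big),\qquad\tau=\sum_{k\text{ odd}}\frac{\beta_k}{r^{k+1}}\frac{\cos k\theta}{\cos\theta}=\frac T{r^2}(1+\epsilon).$$
The trigonometric polynomial $\cos k\theta/\cos\theta$ is bounded by $k$, and its derivative by $k^2$. So each of $|\epsilon|$, $|r\partial_r\epsilon|$ and $|\partial_\theta\epsilon|$ is at most $\sum_{k=3,5,\dots}k^210^{1-k}<\frac1{10}$.

For $0<s\le2$, the equation $\tau=s$ therefore defines a closed curve $\gamma_s$, given by $r=r_s(\theta)$, with
$$\tfrac12\sqrt{T/s}\le r_s\le2\sqrt{T/s},\qquad|\partial_\theta r_s|\le Cr_s,\qquad c\,r_s/s\le-\partial_sr_s\le C\,r_s/s .$$
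On this curve, $|F(w)e^{-sw}|=|F(w)F(-w)|^{1/2}\le G$.

Put $J(z,s)=\int_{\gamma_s}|dw|/|z-w|$. Let $\theta_0=\arg z$ and $|\theta-\theta_0|\le\pi$. For $w=r_s(\theta)e^{i\theta}$, the bound on $\partial_\theta r_s$ gives
$$|z-w|\ge c\Big(\sqrt{T/s}\,|\theta-\theta_0|+\big|r_s(\theta_0)-|z|\big|\Big).$$
Thus $J\le C\log\big(2+\sqrt{T/s}\,/\,|r_s(\theta_0)-|z||\big)$. Using the bound on $\partial_sr_s$, we get
$$\int_{s_0}^{2s_0}J(z,s)^2\,ds\le Cs_0\qquad\text{for all }z\in\mathbb C,\ 0<s_0\le1. \tag{9}$$

*Convolution with $q$.* By (2) and residues, for $z\notin\gamma_s$,
$$\int_0^sq(a)e^{za}\,da=1-F(z)\,\mathbb 1[z\text{ outside }\gamma_s]+\frac{e^{zs}}{2\pi i}\int_{\gamma_s}\frac{F(w)e^{-ws}}{z-w}\,dw. \tag{10}$$
For imaginary $z$, this has magnitude at most $1+G+GJ(z,s)$.

Let $\tilde q$ be the average of $q\,\mathbb 1_{[0,s]}$ over $s\in[1,2]$. It equals $q$ on $[0,1]$ and vanishes on the negative axis. By (9) and (10), its Fourier transform is bounded by $CG$.

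*The error.* Integrating (1) along characteristics gives
$$u(t,s)-\mathbb 1[s\le t]=-v(t-s)+\int_0^sq(a)\,v(t-s+a)\,da .$$
On $[0,1]$, the integral is the convolution of $\tilde q$ with $v(t-\cdot)\mathbb 1_{[0,1]}$. Plancherel's theorem, (3) and (8) now give
$$\mathcal E\le CG^2\int_0^\infty v^2\,dt=\frac{CG^2}{2\pi}\int_{\mathbb R}\frac{d\omega}{\omega^2|F(i\omega)|^2}\le\frac{CG^4}\rho.\qquad\square$$

### D.2 A measure supported away from the imaginary axis

By monotonicity in $K$, we may assume $K_0\le K\le\log\log N$. Let $k$ be the largest integer with $k\equiv2\pmod4$ and $16k\le K$. Set
$$b=4k,\qquad L=4b+4\log(8\log N),\qquad\eta(y)=\exp\big(-\tfrac14e^{|y|/4-b}\big).$$
Then $cK\le4b\le K$, $L\le C\log\log N$ and $\eta(L)=N^{-2}$. We write $z=x+iy$.

*Step 1: a Butterworth pattern.* The points $z_j=be^{2\pi ij/k}$ include $\pm b$ and satisfy $|\operatorname{Re}z_j|\ge b\sin(\pi/k)\ge8$. Let $\nu$ be the uniform probability measure on them, and put
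$$U(z)=\frac1k\log\Big|1-\frac{b^k}{z^k}\Big|,\qquad\Phi(z)=2\partial_zU=\frac1k\sum_j\frac1{z-z_j}-\frac1z=\frac{b^k}{z(z^k-b^k)} .$$
Then $\Delta U=2\pi(\nu-\delta_0)$. We have $|\Phi|\le\frac14+\frac1{|z|}$ in the strip $|x|\le4$, and $|\Phi|\le2(b/|z|)^k/|z|$ for $|z|\ge2b$.

*Step 2: doubly exponential decay in the strip.* For $|x|\le4$, define
$$\Psi(z)=\exp\big(e^{-b}(1-\cos(z/4))\big),\qquad\psi(z)=-\int_z^{i\infty}\Phi\,(\Psi-1)\,dw,\qquad V_0=U+\operatorname{Re}\psi .$$
The integrand is odd, and it is holomorphic in the strip because $\Psi(0)=1$. So $\psi$ is holomorphic and even, and tends to zero at both ends of the strip.

Since $\operatorname{Re}\cos(z/4)\ge\frac14e^{|y|/4}$, we have $|\Psi|\le e\,\eta(y)$. For $|y|\le2b$, we have $|\Psi-1|\le Ce^{-b/2}\min\{1,|z|\}$. Also $V_0=-\operatorname{Re}\int_z^{i\infty}\Phi\Psi\,dw$. The bounds on $\Phi$ therefore give
$$|\psi|+|\psi'|\le Ce^{-cb}\ \text{ in the strip},\qquad|V_0|+|\nabla V_0|\le C2^{-k}\eta(y)\ \text{ for }|y|\ge2b. \tag{11}$$
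On the imaginary axis,
$$V_0(iy)=\int_{|y|}^\infty\frac{\Psi(it)}{1+(t/b)^k}\,\frac{dt}t>0. \tag{12}$$

*Step 3: cutting off.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Put
$$V=\chi(|x|)\,\chi(|y|-L+2)\,V_0+\big(1-\chi(|x|)\big)\,\chi(|z|/b)\,U .$$
This function is symmetric in both axes, supported in $|x|\le3b$, $|y|\le L+1$, and nonnegative on the imaginary axis.

For $|z|\le2b$ it equals $U+\chi(|x|)\operatorname{Re}\psi$. Away from $0$ and the $z_j$, its Laplacian comes only from derivatives of the cutoffs. By (11) and the bounds on $\Phi$,
$$\Delta V=2\pi(\nu-\delta_0+\vartheta\,dx\,dy),\qquad\vartheta\text{ smooth},\qquad|\vartheta|\le Ce^{-cb}\eta(y).$$
In the channel $|x|<2$, the function $\vartheta$ vanishes unless $L\le|y|\le L+1$, and there it is $O(N^{-2})$.

*Step 4: restoring positivity.* Let $Q=(1,4b)\times(-L-b,L+b)$, and let $\varpi_z$ be the harmonic measure of $Q$ seen from $z$. Define a measure on $\partial Q$ by
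$$\mu=\frac1k\sum_{z_j\in Q}\varpi_{z_j}+\int_{x\ge2}\varpi_z\,\vartheta(z)\,dx\,dy .$$
Any $z\in[2,3b]\times[-L-1,L+1]$ is joined to the point $b$ by a Harnack chain of $O(\log b+|y|/b)$ discs, moving first vertically and then horizontally. Hence $\varpi_z\le b^Ce^{C|y|/b}\varpi_b$.

Since $\int\eta(y)e^{C|y|/b}dy\le Cb$, the second term of $\mu$ is dominated in absolute value by $b^Ce^{-cb}\varpi_b$. We fix $K_0$ so large that this is at most $\varpi_b/(2k)$. Then
$$\mu\ge\frac1{2k}\sum_{z_j\in Q}\varpi_{z_j},\qquad\int\operatorname{Re}\zeta\,d\mu(\zeta)\ge\frac1{2k}\sum_{z_j\in Q}\operatorname{Re}z_j\ge cb. \tag{13}$$
As $\Delta V$ has total mass zero, $\mu$ has mass $m_0=\frac12+O(N^{-2})$.

Let $\mathcal Z=(i\mathbb R\setminus\{0\})\cup\{|z|\ge2L\}$. This set is at distance at least $1$ from $\pm\overline Q$. Since $V$ has compact support,
$$V(z)=\frac1{2\pi}\int\log|1-\zeta/z|\,\Delta V(d\zeta).$$
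For $z\in\mathcal Z$ the integrand is harmonic in $\zeta$ near $\pm\overline Q$. Replacing point masses in $\pm Q$ by their harmonic measures therefore leaves the integral unchanged. By symmetry,
$$\int\log\Big|1-\frac{\zeta^2}{z^2}\Big|\,d\mu(\zeta)=V(z)+O\Big(\frac{\log L+\log^+(1/|z|)}{N^2}\Big),\qquad z\in\mathcal Z. \tag{14}$$
The error term is the contribution of $\vartheta$ in the channel.

### D.3 From the measure to the eigenvalues

Let $n=\lfloor N/2\rfloor$. Divide the upper half of $\partial Q$ into $n$ arcs of equal $\mu$-mass, and let $\zeta_1,\dots,\zeta_n\in\overline Q$ be their centres of mass. Take as eigenvalues the points $-\zeta_i$ and $-\bar\zeta_i$, together with $-1$ if $N$ is odd. By construction and (13),
$$\sigma\ge1,\qquad\kappa\le4b\le K,\qquad cNb\le T\le4Nb .$$

*The arcs are short.* An arc of length $l\le1$ contains a straight piece of length $cl$ at distance at least $cl$ from the corners. This piece has harmonic measure at least $c$ from an interior point at distance comparable to $l$. That point is joined to $b$ by a Harnack chain of $O(L+\log(1/l))$ discs. By (13), the arc has $\mu$-mass at least $l^Ce^{-CL}$.

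Each of our arcs has mass $O(1/N)$, and $e^{CL}\le(\log N)^C$. So each has length at most $N^{-c}$.

*Verification of (8).* For $z\in\mathcal Z$, the Hessian of $\zeta\mapsto\log|1-\zeta^2/z^2|$ is bounded by $C$ on $\overline Q$. Apply Taylor's formula at each centre of mass. The linear terms cancel, and the remainders sum to at most $C\sum(\text{length})^2\le CLN^{-c}$. With (14), this gives
$$\log|F(z)F(-z)|=\frac{2n}{m_0}V(z)+\mathbb 1[N\text{ odd}]\log|1-z^{-2}|+O\Big(1+\frac{\log^+(1/|z|)}N\Big),\quad z\in\mathcal Z. \tag{15}$$

For $|z|\ge2L$ we have $V=0$, so (15) is $O(1)$.

On the imaginary axis, the left side is $2\log|F(iy)|$ and the first two terms on the right are nonnegative. For $|y|\le L/2$, (12) gives
$$V(iy)\ge\frac{\Psi(iL/2)}{1+(L/2b)^k}\log\frac L{2|y|}\ge\frac{e^{-\sqrt{8\log N}}}{1+e^{L/8}}\log\frac L{2|y|}\ge\frac3N\log\frac L{2|y|}.$$
Since $2n/m_0\ge N$, it follows that $\log|F(iy)|\ge\log^+\frac{L}{2|y|}-C$ for all $y\ne0$. Thus (8) holds with $\rho=2L$ and an absolute constant $G$.

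*Scaling.* Multiply the spectrum by $T/(800(2L)^2)$. This preserves $\kappa$ and (8), and the rescaled quantities satisfy
$$T=800\rho^2,\qquad cNb/L\le\rho\le CNb/L,\qquad\sigma\ge cNb/L^2. \tag{16}$$
In particular $\rho\le CN$. Lemma D.1 gives
$$\mathcal E\le\frac{CL}{Nb}\le\frac CN\Big(1+\frac{\log\log N}K\Big).\qquad\square$$

## E Proof of Result 4.3

### E.1 Large steps fail

In this subsection, constants may depend on $R$. Let $d\ge1$ be its degree, and choose $r_0\ge1$ so that $|R(x)|>1$ for $|x|>r_0$.

If $h|\lambda_j|>r_0$ for some $j$, then $u_m$ is unbounded. Indeed, (3) gives $[(z-A)^{-1}1](0)=z^{N-1}/\det(z-A)$, a fraction in lowest terms. So the polynomial $1$ is a cyclic vector for $A$, and no left eigenvector annihilates it.

**Lemma E.1.** *Suppose $\sup_t\|u\|\le2$, $T\le N^3$ and $\min\{Th,\sqrt T\}\ge C\log N$, with $C$ sufficiently large. Then*
$$\sup_m\|u_m\|\ge\exp\big(c\min\{Th,\sqrt T\}\big).$$

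*Proof.* We may assume that all $|\lambda_j|\le r_0/h$ and that $u_m$ is bounded. Put $Z=\max\{r_0/h,W\}$ and $\xi=T/Z$. Then $\xi\ge c\min\{Th,\sqrt T\}\ge\log N$.

On the left half of the circle $|z|=2Z$, (4) and (6) give $\operatorname{Re}\Lambda_e\le C\xi$. By evenness, this holds on the whole circle. The function $\Lambda_e$ is analytic in $z^{-2}$ and vanishes at infinity. The Borel–Carathéodory inequality and (4) therefore give
$$\log F(z)=\frac Tz+O\Big(\frac{\xi Z^2}{|z|^2}\Big),\qquad|z|\ge4Z. \tag{17}$$

Let $X$ be a large constant, $w_0=-XZ$ and $\zeta=R(hw_0)$. Since $|hw_0|\ge X$, we have $|\zeta|\ge2$. The equation $R(hw)=\zeta$ has $d$ simple roots
$$w_j=w_0e^{2\pi ij/d}\big(1+O(1/X)\big),\qquad 0\le j<d,$$
and each $|hw_jR'(hw_j)|$ is comparable to $|\zeta|$.

Put $v_m=1-u_m(0)$. Partial fractions and (3) give
$$\sum_{m\ge0}\frac{v_m}{\zeta^{m+1}}=\big[(\zeta-R(hA))^{-1}1\big](0)=\sum_{j=0}^{d-1}\frac1{hw_jR'(hw_j)F(w_j)} .$$
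By (17),
$$-\log|F(w_j)|=\frac\xi X\Big(\cos\frac{2\pi j}d+O(1/X)\Big).$$
For $X$ fixed and large, the term $j=0$ exceeds the others by a factor $ce^{c\xi}$. So the right side has magnitude at least $ce^{c\xi}/|\zeta|$, while the left side is at most $2\sup_m|v_m|/|\zeta|$.

Finally, $|v_m|\le1+N\|u_m\|$. The factor $N$ is absorbed because $\xi$ is at least a large multiple of $\log N$. $\square$

We now prove (i). If $T>N^3$, some $|\lambda_j|$ exceeds $N^2$. Since $h\ge C\mathcal E^2\log N$ and $\mathcal E\ge c/N$, we get $h|\lambda_j|>r_0$, and $u_m$ is unbounded.

If $T\le N^3$, Result 4.1 and the hypothesis $\mathcal E\le c/\log N$ give $\sqrt T\ge c/\mathcal E$. Lemma E.1 then applies and gives the claim. $\square$

### E.2 Small steps succeed

Take the memory of Appendix D with $K=\log\log N$. By (16), $\rho$ is comparable to $N$, $T$ is comparable to $N^2$, and $\sigma\ge cN/\log\log N$.

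For $R(x)=\sum_{j\le4}x^j/j!$, we have $|R(x)|\le1$ and $|R(x)-e^x|\le|x|^5$ on the closed left half of the unit disc. Let $h\le c_0\log N/N^2$ and $t=mh$. It suffices to show $\|u_m-u(t,\cdot)\|\le N^{-1/2}$.

*A resolvent bound.* Let $H(z)=(z-A)^{-1}q$. The polynomial $(z+D)^{-1}q$ solves $p'+zp=q$ with $p(0)=F(z)-1$. Solving this equation and using (3) and (10),
$$H(z)(s)=e^{-zs}\,\mathbb 1[z\text{ inside }\gamma_s]+\frac1{2\pi iF(z)}\int_{\gamma_s}\frac{F(w)e^{-ws}}{z-w}\,dw .$$
The first term vanishes unless $s\le4T/|z|^2$. For the second, use (9) on dyadic intervals when $s\le16T/|z|^2$, and $J\le C\sqrt{T/s}/|z|$ for larger $s$. This gives
$$\int_0^1J^2\,ds\le C\min\Big\{1,\frac T{|z|^2}\log\Big(2+\frac{|z|^2}T\Big)\Big\}\le C\Big(\frac N{|z|}\Big)^{1.8}.$$
We have $1/|F|\le G$ on the imaginary axis, and $1/|F|\le e^{2N\rho h}$ on $|z|=1/h$. Therefore
$$\|H(i\omega)\|\le C(N/|\omega|)^{0.9},\qquad\|H(z)\|\le Ce^{CN^2h}(Nh)^{0.9}\quad\text{for }|z|=1/h. \tag{18}$$

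*Times $t\le\log^2N$.* We have $(z-A)^{-1}1=(1-H(z))/z$, and $(R(hz)^m-e^{tz})/z$ is entire. Integrating around the left half-disc of radius $1/h$,
$$u_m-u(t,\cdot)=\frac1{2\pi i}\oint\big(R(hz)^m-e^{tz}\big)H(z)\,\frac{dz}z .$$
By (18), the semicircle contributes at most $CN^{Cc_0}(\log N/N)^{0.9}$. This is $o(N^{-1/2})$ for small $c_0$.

On the diameter, $|R(ih\omega)^m-e^{it\omega}|\le\min\{2,|\omega/\omega_*|^5\}$, where
$$\omega_*=(h^4\log^2N)^{-1/5}\ge N^{8/5}(\log N)^{-6/5}.$$
So the diameter contributes at most $C(N/\omega_*)^{0.9}\le CN^{-0.54}\log^2N$.

*Times $t>\log^2N$.* Use Cauchy's formula on the boundary of $\{|z|\le2\rho,\ \operatorname{Re}z\le-\sigma/2\}$. There $|\det(z-A)|\ge(\sigma/2)^N\ge1$. Lemma B.1 and (5) give $\|A\|\le CN^4$, so
$$\|(z-A)^{-1}\|\le\frac{\|z-A\|^{N-1}}{|\det(z-A)|}\le N^{CN}.$$
On the same contour, $|R(hz)|\le e^{-\sigma h/2}+(2\rho h)^5\le e^{-\sigma h/4}$. Hence
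$$\|u_m-u(t,\cdot)\|\le N^{CN}e^{-\sigma t/4}.$$
This is at most $N^{-1/2}$, because $\sigma t\ge cN\log^2N/\log\log N$. $\square$
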